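\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ps}{p^{\star}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Optimal Marginal Matching via\\ Positive Semi-Definite Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
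Imputation can be based on one joint density fitted to all the observed marginals of an incomplete data set. For targets on a $d$-dimensional cube that are sums of squares of Sobolev functions of order $s>d/2$, Basteri, Ciliberto and Rudi proved that a positive semi-definite (PSD) kernel model reaches masked Kullback--Leibler risk $N^{-s/(6s+2d)}$, and left the optimal rate open. We show that the optimal rate is $N^{-2s/(2s+k)}$, where $k\le d$ is the largest number of coordinates observed together. A PSD model obtained from convex programs attains it with no logarithmic factor, for every $s>0$, without knowing $s$, and under every missing-at-random mechanism. Its dependence on the confidence level is also optimal. For data missing completely at random we determine the minimax risk for every distribution of masks, and construct one PSD model that is minimax for all marginals simultaneously. Finally, we show that the original estimator, with different hyperparameters, attains $N^{-2s/(2s+k)}$ up to a factor $\log^2N$.
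\end{abstract}

\tableofcontents

\section{Introduction}

In many data sets few records are complete, and sometimes none are. A long survey is split into shorter questionnaires, or a patient receives only the tests that a physician orders. To fill the gaps coherently, one wants a single joint density that agrees with every marginal the data reveal.

Basteri, Ciliberto and Rudi \cite{BCR} measure this agreement by a masked Kullback--Leibler (KL) risk and minimise its empirical version over PSD kernel densities, which is a convex problem. Their main result \cite[Theorem 5.4]{BCR} bounds the risk by $O(N^{-s/(6s+2d)})$ for $N$ records with entries missing completely at random (MCAR), when the target is a sum of squares of Sobolev functions of order $s>d/2$. The exponent stays below $1/6$ however smooth the target is, and it involves the ambient dimension $d$ even if only pairs of coordinates are ever seen. They list minimax optimality as an open problem.

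This paper solves that problem. If no record shows more than $k$ coordinates, the best masked risk that can be guaranteed with probability $1-\delta$ has order
\begin{equation}\label{eq:rate}
 N^{-\frac{2s}{2s+k}}+\frac{\log N\,\log(e/\delta)}{N}.
\end{equation}
Two features separate the question from classical density estimation. The target may vanish, and for $s\le d/2$ it may be unbounded, so KL is not comparable to a squared $L^2$ or Hellinger distance. Moreover, the estimated marginals must all come from one $d$-dimensional density, while the rate is $k$-dimensional.

\paragraph{Contributions.}
(1) We attain \eqref{eq:rate} with a PSD model, adaptively in $s>0$ and uniformly over all missing-at-random (MAR) mechanisms (Theorem~\ref{thm:main}). We prove that both terms are necessary (Theorem~\ref{thm:lower}).
(2) Under MCAR we construct one PSD model that estimates every marginal at its own minimax rate. This determines the minimax masked risk for each mask distribution, up to constants that do not depend on that distribution (Theorem~\ref{thm:all} and Corollary~\ref{cor:minimax}).
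(3) We show that the estimator of \cite{BCR} itself, suitably tuned, is within a factor $\log^2N$ of \eqref{eq:rate} (Theorem~\ref{thm:original}).
(4) We deduce bounds on the joint KL divergence, including bounds for factorised targets when no record is complete (Corollary~\ref{cor:joint}).

\section{Related Work}

\emph{PSD models} were introduced in \cite{MBR} and developed as probability models by Rudi and Ciliberto \cite{RC}, who proved $L^2$ rates for a least-squares estimator with complete data. Their use for imputation and the convex marginal-matching formulation are due to \cite{BCR}. That paper also uses a log-determinant barrier in its solver, but not in its statistical analysis.

The closest work on \emph{nonparametric estimation under MAR} is by Ch\'erief-Abdellatif and N\"af \cite{CN} and by Zou, Hu, Kremling and N\"af \cite{ZHKN}. Using a posterior distribution and a Gaussian-mixture sieve respectively, they obtain the squared Hellinger rate $N^{-2\beta/(2\beta+d)}$, up to logarithms, for a class of $\beta$-H\"older densities on $\R^d$. Both assume that the conditional probability of a complete record is bounded below. Their class is not contained in ours, and \cite{ZHKN} also treats departures from MAR. On the class of \cite{BCR}, we bound the stronger KL loss, lose no logarithm, need no complete records, and replace $d$ by $k$.

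For complete data, minimax \emph{KL rates} go back to Yang and Barron \cite{YB}; without bounds on density ratios, passing from Hellinger distance to KL generally costs a logarithm. Sharp deviation bounds are known for discrete distributions \cite{Mou} and for mixtures of finitely many known densities \cite{CLMQZ}. Our lower bound for the second term of \eqref{eq:rate} adapts the missing-mass idea of Mourtada \cite{Mou}.

Several other tools are borrowed. Leave-one-out arguments based on leverage scores appear in \cite{KL,MG}, and log-determinant regularisation of the logarithmic loss appears in \cite{ZAK}. The conversion of a leave-one-out bound by suffix averaging and a reverse martingale is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. We adapt to $s$ by progressive mixing \cite{Yang}. We reconcile marginals with Csisz\'ar's information projection \cite{Csi}, much as incoherent forecasts are corrected in \cite{Predd}. The proof of Theorem~\ref{thm:original} follows the sieve method \cite{WS}.

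Two ingredients are specific to this paper. A barrier on the \emph{partial traces} of the parameter matrix makes the learning error $k$-dimensional. An approximant with a \emph{locally adapted floor} removes the logarithm from the approximation error.

\section{Problem Formulation}

\paragraph{Notation.}
Let $D=(-1,1)^d$ and let $u=2^{-d}$ be the uniform density on $D$. For a density $p$ on $D$ and $T\subseteq[d]$, let $p_T$ be the marginal of the coordinates in $T$, with $p_\emptyset=1$. A record is a pair $z=(S,x_S)$, and we write $p[z]=p_S(x_S)$. Put
\[
 \Phi(a,b)=a\log(a/b)-a+b\ge0,
\]
so that $\KL(p\|q)=\int\Phi(p,q)$ for densities $p,q$. Since $\log x\le x-1$, every positive integrable function $b$ satisfies
\begin{equation}\label{eq:normalise}
 \KL\Bigl(p\,\Big\|\,b\big/\!\textstyle\int b\Bigr)\le\displaystyle\int\Phi(p,b).
\end{equation}

\paragraph{Missing-data mechanism.}
We observe $N\ge2$ independent copies $Z_1,\dots,Z_N$ of $Z=(S,X_S)$, where $X\sim\ps$. The mechanism is MAR \cite{Rub} if
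\[
 \Prob(S=T\mid X=x)=g_T(x_T),\qquad g_T\ge0,\qquad \sum_Tg_T(x_T)=1\quad(x\in D).
\]
It is MCAR if each $g_T$ is a constant $\mu(T)$. In that case $\pi_T=\sum_{S\supseteq T}\mu(S)$ is the probability that a record shows all coordinates in $T$.

\paragraph{Learning goal.}
For any density $p$, the function $(T,x_T)\mapsto g_T(x_T)p_T(x_T)$ is the density of a record when $X\sim p$. The \emph{masked risk} is the KL divergence between two such laws:
\begin{equation}\label{eq:risk}
 \cL(p)=\E\log\frac{\ps[Z]}{p[Z]}=\sum_T\int g_T\,\Phi(\ps_T,p_T).
\end{equation}
Under MCAR it equals $\sum_S\mu(S)\KL(\ps_S\|p_S)$, the risk of \cite{BCR}. It is convex in $p$, and $0\le\cL(p)\le\KL(\ps\|p)$ by data processing.

\section{Algorithm}

\paragraph{PSD kernel density model.}
Given anchors $w_1,\dots,w_\ell\in\R^d$ and a precision $\eta$, let $\phi(x)=(e^{-\eta|x-w_i|^2})_{i\le\ell}$. A PSD model is a density on $D$ of the form $\phi^\top Q\phi$ with $Q\succeq0$. For an integer $m\ge1$, let $\cM_m$ be the set of PSD models with $\eta=1$ and anchors on the grid $\{-1+2j/m:0\le j\le m\}^d$. These sets are convex, and $\cM_m\subseteq\cM_{2m}$. All of them contain the density $p^\circ\propto e^{-2|x+(1,\dots,1)|^2}$. We put $c_\circ=\inf_Dp^\circ\in(0,2^{-d}]$.

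Let $\cV_m$ be the span of the $m+1$ one-dimensional Gaussians of the grid, and let $\psi:(-1,1)\to\R^{m+1}$ list an $L^2(-1,1)$-orthonormal basis of $\cV_m$. With $\psi_T(x_T)=\bigotimes_{j\in T}\psi(x_j)$, the elements of $\cM_m$ are the functions
\[
 p_Q=\psi_{[d]}^\top Q\,\psi_{[d]},\qquad Q\succeq0,\quad\Tr Q=1 .
\]
By orthonormality their marginals are $p_{Q,T}=\psi_T^\top Q_T\psi_T$, where $Q_T$ is the partial trace of $Q$ over the tensor factors outside $T$.

\paragraph{Regularised maximum likelihood.}
Suppose that records show at most $k$ coordinates. From the first $t$ records we compute
\begin{equation}\tag{P--B}\label{eq:PB}
 Q^m_t\in\argmin_{Q\succeq0,\ \Tr Q=1}\Bigl\{-\sum_{i=1}^t\log p_Q[Z_i]-2\sum_{|T|=k}\log\det Q_T\Bigr\},
 \qquad p^m_t=p_{Q^m_t}.
\end{equation}
The objective is convex, lower semicontinuous and finite at a multiple of the identity, so the minimisers form a nonempty compact convex set. We take the one of least Frobenius norm, which is a symmetric function of the records. For $k=d$, \eqref{eq:PB} is the barrier problem of \cite[Section 6]{BCR} on a grid, with barrier weight $2/t$ and no other regularisation.

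\paragraph{Averaging.}
One solution of \eqref{eq:PB} with the right $m$ is optimal in expectation. To obtain optimal deviations and avoid choosing $m$, we average. Let $n_0=\lfloor N/2\rfloor$, $n=N-n_0$ and $\cI=\{1,2,4,\dots\}\cap[1,N^{1/k}]$. For $n_0\le t<N$, define probability weights on $\cI$ by $\beta^m_t\propto\prod_{i=n_0+1}^tp^m_{i-1}[Z_i]$, and set
\begin{equation}\label{eq:phat}
 \tilde p_t=\sum_{m\in\cI}\beta^m_tp^m_t,\qquad
 q_t=\Bigl(1-\frac1N\Bigr)\tilde p_t+\frac{p^\circ}N,\qquad
 \hat p=\frac1n\sum_{t=n_0}^{N-1}q_t .
\end{equation}
Then $\hat p\in\cM_{\max\cI}$ is itself a PSD model. Its only input besides the data is $k$.

\paragraph{Reconciling marginals under MCAR.}
A second estimator treats each marginal at its own resolution. For nonempty $T\subseteq[d]$, let $N_T$ be the number of records with $S_i\supseteq T$. Apply \eqref{eq:phat} in dimension $|T|$, with $k=|T|$, to the $N_T$ vectors $X_{i,T}$, and call the result $q^T$. If $N_T\le1$, take $q^T=p^\circ_T$. With $r_T=(1+N_T)^{-2s/(2s+|T|)}$, define
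\begin{equation}\tag{P--I}\label{eq:PI}
 \check p\in\argmin_{p\in\mathcal C}\ \sum_{T\ne\emptyset}\frac{\KL(p_T\|q^T)}{r_T},
 \qquad
 \mathcal C=\Bigl(1-\frac1N\Bigr)\cM_{\lceil N^{1/s}\rceil}+\frac{p^\circ}N .
\end{equation}
This is again a convex problem over PSD models. It uses $s$ but not $\mu$.

\section{Theoretical Guarantees}

\noindent\textbf{Proof roadmap.}
We bound the approximation and learning errors separately and combine them in Theorem~\ref{thm:main}. We then refine the bound under MCAR, state the lower bounds, and return to the estimator of \cite{BCR}. The longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Setup and risk}

Write $\|f\|_{W^s_2}^2=(2\pi)^{-d}\int(1+|\omega|^2)^s|\widehat f(\omega)|^2d\omega$. Let $\cP(s,B)$ be the set of densities on $D$ of the form $\sum_jf_j^2$, with finitely or countably many $f_j:\R^d\to\R$ satisfying $\sum_j\|f_j\|_{W^s_2}^2\le B^2$.

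\paragraph{Assumptions.}
(i) (Smoothness) $\ps\in\cP(s,B)$ for some $s>0$.\\
(ii) (Masks) The mechanism is MAR and $g_T=0$ for $|T|>k$, where $1\le k\le d$.

\medskip
The setting of \cite{BCR} is the case of finite sums, $s>d/2$, MCAR and $k=d$. Throughout, $C,c,N_0$ denote positive constants that depend only on $(s,d,B)$ and may change from line to line. In particular, they do not depend on the mechanism.

\subsection{Risk decomposition}

The risk will be bounded in terms of the approximation error $\inf_{p\in\cM_m}\cL(p)$ and a learning error $\Delta_m/N$, where
\[
 \Delta_m=\binom dk(2m+1)^k .
\]
The matrix $Q$ has $(m+1)^{2d}$ entries, but the likelihood depends only on the $k$-dimensional marginals of $p_Q$. Taken together, these range over a linear space of dimension at most $\Delta_m$.

\subsection{A good candidate}

Truncating the Fourier transforms of the $f_j$ gives a good approximation in Hellinger distance, but it can be far too small at some points. Adding a constant floor repairs this at the price of a logarithm in KL. We add instead a band-limited sum of squares that follows the local size of the truncation error.

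\begin{theorem}\label{thm:candidate}
Assume (i) and let $\Omega\ge1$. There are a separable real Hilbert space $\mathbb H$ and a function $V\in L^2(\R^d;\mathbb H)$, with $\|V\|_{L^2}\le C$ and Fourier transform supported in $[-\Omega,\Omega]^d$, with the following property. If $\widetilde V:D\to\mathbb H$ and $\sigma:D\to(0,\infty)$ are measurable and $|V-\widetilde V|^2\le\sigma$ on $D$, then
\[
 \int_D\Phi\bigl(\ps,|\widetilde V|^2+\sigma\bigr)\le C\Bigl(\Omega^{-2s}+\int_D\sigma\Bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{app:candidate}.

\subsection{Approximation error}

The space $\cV_m$ reproduces all frequencies up to $m/16$ with exponentially small error. This gives the next result, proved in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:approx}
Under (i), $\inf_{p\in\cM_m}\KL(\ps\|p)\le Cm^{-2s}$ for every $m\ge1$.
\end{theorem}

\subsection{Learning error}

Because of the barrier, deleting one record changes each fitted $k$-dimensional marginal by at most a factor two. The change at the deleted record is then controlled by a leverage score, and these scores sum to at most $\Delta_m$.

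\begin{theorem}[Oracle inequalities]\label{thm:learn}
Assume (i) and (ii). For every $m\ge1$,
\[
 \E\,\cL(p^m_N)\le\inf_{p\in\cM_m}\cL(p)+\frac{7\Delta_m}{N+1}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \cL(\hat p)\le\min_{m\in\cI}\Bigl\{3\inf_{p\in\cM_m}\cL(p)+\frac{28\Delta_m}{N}\Bigr\}+C\,\frac{\log N\,\log(e/\delta)}{N}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:learn}.

\subsection{Combined convergence}

\begin{theorem}[Optimal masked KL rate]\label{thm:main}
Assume (i) and (ii). For every $\delta\in(0,1)$, with probability at least $1-\delta$, the estimator \eqref{eq:phat} satisfies
\[
 \cL(\hat p)\le C\Bigl(N^{-\frac{2s}{2s+k}}+\frac{\log N\,\log(e/\delta)}{N}\Bigr).
\]
Moreover, $\E\,\cL(\hat p)\le CN^{-2s/(2s+k)}$.
\end{theorem}
\begin{proof}
Let $m$ be the largest power of two not exceeding $N^{1/(2s+k)}$. Then $m\in\cI$, and both $m^{-2s}$ and $\Delta_m/N$ are at most $CN^{-2s/(2s+k)}$. Combine Theorems~\ref{thm:approx} and~\ref{thm:learn} with $\cL(p)\le\KL(\ps\|p)$. For the expectation, integrate the tail bound and use $N^{-1}\log N\le CN^{-2s/(2s+k)}$.
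\end{proof}

Under MCAR, all marginals can be estimated at their own rates by the same density (Appendix~\ref{app:all}).

\begin{theorem}[All marginals at once]\label{thm:all}
Assume (i) and MCAR. With probability at least $1-\delta$, the solution of \eqref{eq:PI} satisfies $\KL(\ps_T\|\check p_T)\le Cr_T\log(e/\delta)$ for all nonempty $T\subseteq[d]$. Moreover, for each such $T$,
\[
 \E\,\KL(\ps_T\|\check p_T)\le C(1+N\pi_T)^{-\frac{2s}{2s+|T|}} .
\]
\end{theorem}

The next result shows that no estimator, PSD or otherwise, does better (Appendix~\ref{app:lower}).

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $B_0=B_0(s,d)$ such that the following hold for $B\ge B_0$ and every density estimator $q$.
\begin{enumerate}[label=(\alph*)]
\item For every MCAR law $\mu$ and nonempty $T\subseteq[d]$, some $\ps\in\cP(s,B)$ satisfies
\[
 \Prob\Bigl(\KL(\ps_T\|q_T)\ge c\,(1+N\pi_T)^{-\frac{2s}{2s+|T|}}\Bigr)\ge\frac17 .
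\]
\item Let $\mu([k])=1$ and $\zeta\in(0,1)$. There are $c_\zeta,N_\zeta>0$, depending only on $(s,d,\zeta)$, such that for $N\ge N_\zeta$ and $\exp(-N^{1-\zeta})\le\delta\le1/8$, some $\ps\in\cP(s,B)$ satisfies
\[
 \Prob\Bigl(\cL(q)\ge c_\zeta\Bigl(N^{-\frac{2s}{2s+k}}+\frac{\log N\,\log(e/\delta)}N\Bigr)\Bigr)>\delta .
\]
\end{enumerate}
The densities $\ps$ can be taken to be sums of at most two squares of smooth compactly supported functions, so they also lie in the class of \cite{BCR}.
\end{theorem}

\begin{corollary}[Minimax risk for every mask law]\label{cor:minimax}
For $B\ge B_0$ and every MCAR law $\mu$,
\[
 \inf_q\sup_{\ps\in\cP(s,B)}\E\,\cL(q)\ \asymp\ \sum_{S\ne\emptyset}\mu(S)\,(1+N\pi_S)^{-\frac{2s}{2s+|S|}},
\]
with constants depending only on $(s,d,B)$. The PSD model $\check p$ attains this rate.
\end{corollary}
\begin{proof}
For the upper bound, sum the bounds of Theorem~\ref{thm:all}. For the lower bound, apply Theorem~\ref{thm:lower}(a) to the set $S$ giving the largest of the at most $2^d$ terms.
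\end{proof}

For example, if a fraction $\varepsilon\le1/2$ of the records is complete and the others show exactly $k$ coordinates, the minimax risk has order $N^{-2s/(2s+k)}+\varepsilon(1+N\varepsilon)^{-2s/(2s+d)}$.

\paragraph{The original estimator.}
Problem (P--C) of \cite{BCR} uses $\ell$ anchors drawn independently and uniformly from $D$. Let $K=(e^{-\eta|w_i-w_j|^2})_{i,j}$ and $q_Q=(1-\nu)\phi^\top Q\phi+\nu u$. In the equivalent form given in \cite[Section 5.2]{BCR}, the estimator is $q_{\widehat Q}$, where
\begin{equation}\tag{P--C}\label{eq:PC}
 \widehat Q\in\argmin_{Q\succeq0,\ \int_D\phi^\top Q\phi=1}\Bigl\{-\frac1N\sum_{i=1}^N\log q_Q[Z_i]+\lambda\Tr(QK)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:original}
Assume (i) and (ii), and let $N\ge N_0$ and $\delta\in(0,1)$. Put $\Omega=N^{1/(2s+k)}$ and choose
\[
 \nu=\frac1N,\qquad\lambda=N^{-2d-1},\qquad\eta=\frac{\Omega^2}{\log N},\qquad
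 \ell\ge C\,\Omega^d(\log N)^{2d}\log\frac N\delta .
\]
Then, with probability at least $1-\delta$,
\[
 \cL(q_{\widehat Q})\le C\Bigl(N^{-\frac{2s}{2s+k}}\log^2N+\frac{\log N\,\log(e/\delta)}N\Bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{app:original}.

\paragraph{Identifiability.}
The authors of \cite{BCR} ask whether masked guarantees give a joint guarantee for a product target when no record is complete. The masked risk alone cannot control the joint error of the same density: if only single coordinates are seen, every coupling of the true marginals has zero risk. Recombining the fitted marginals does give a guarantee.

\begin{corollary}\label{cor:joint}
Assume (i).
\begin{enumerate}[label=(\alph*)]
\item Under MAR with $g_{[d]}\ge g_0>0$, we have $\E\,\KL(\ps\|\hat p)\le Cg_0^{-1}N^{-2s/(2s+d)}$.
\item Assume MCAR. Let nonempty sets $T_1,\dots,T_r$ cover $[d]$, put $U_j=T_j\cap\bigcup_{i<j}T_i$, and suppose that $\ps=\prod_j\ps_{T_j}/\ps_{U_j}$ on $\{\ps>0\}$. Then $p^\dagger=\prod_j\check p_{T_j}/\check p_{U_j}$ is a density and
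\[
 \E\,\KL(\ps\|p^\dagger)\le C\sum_{j=1}^r(1+N\pi_{T_j})^{-\frac{2s}{2s+|T_j|}} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), \eqref{eq:risk} gives $\cL(\hat p)\ge g_0\KL(\ps\|\hat p)$; apply Theorem~\ref{thm:main}. For (b), $p^\dagger$ is a product of successive conditional densities, and
$\KL(\ps\|p^\dagger)=\sum_j\bigl[\KL(\ps_{T_j}\|\check p_{T_j})-\KL(\ps_{U_j}\|\check p_{U_j})\bigr]$. Drop the subtracted terms and apply Theorem~\ref{thm:all}.
\end{proof}

Taking $T_1=[d]$ gives the joint rate $(1+N\mu([d]))^{-2s/(2s+d)}$, which is optimal by Theorem~\ref{thm:lower}(a). Taking $T_j=\{j\}$ gives the rate $N^{-2s/(2s+1)}$ for a product target, provided each coordinate is seen with a fixed positive probability.

\section{Computation and Optimisation}

\paragraph{Matrix construction.}
Gaussians of fixed precision on a fine grid are nearly collinear, which is why \eqref{eq:PB} is written in an orthonormal basis. By \eqref{eq:span} below, that basis can be generated by the three-term recurrence of a family of orthogonal polynomials. Marginalisation is then a partial trace.

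\paragraph{Complexity vs.\ statistical accuracy.}
To reach masked risk $\varepsilon$, the analysis of \cite{BCR} asks for $N\asymp\varepsilon^{-6-2d/s}$ records and $\varepsilon^{-d/s}$ anchors, up to logarithms. By Theorems~\ref{thm:approx} and~\ref{thm:learn}, one solution of \eqref{eq:PB} reaches expected risk $\varepsilon$ with
\[
 N\asymp\varepsilon^{-1-k/(2s)}\ \text{records}\qquad\text{and}\qquad\ell\asymp\varepsilon^{-d/(2s)}\ \text{anchors}.
\]
The adaptive estimator \eqref{eq:phat} solves $O(N\log N)$ such programs, each with at most $(N^{1/k}+1)^d$ anchors. For fixed $(s,d)$, all our programs are convex and of size polynomial in $N$.

\section{Discussion}

\paragraph{Limitations and future directions.}
The results are sharp in $N$, $\delta$ and $\mu$ in the senses stated above, but our constants are large and grow at least exponentially with $d$. The theorems concern exact minimisers, and \eqref{eq:PI} requires numerical integration and knowledge of $s$. We do not know whether the factor $\log^2N$ can be removed for \eqref{eq:PC}. The non-convex formulation of \cite{BCR}, in which the anchors are learned, is not covered.

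\section{Conclusion}

The difficulty of marginal matching is governed by the number of coordinates seen together and by how often they are seen. Convex estimation over PSD models attains the resulting minimax rate, even when the target density vanishes or is unbounded. Under MCAR, requiring all estimated marginals to come from one joint density costs only a constant factor.

\appendix

\section{Theoretical Guarantees}\label{app:proofs}

The proofs use four auxiliary lemmas, which are stated and proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:candidate}}\label{app:candidate}

\paragraph{Step 1. Frequency decomposition.}
Write $\ps=|F|^2$ on $D$, with $F=(f_j)_j$ taking values in $\ell_2$. Decompose $F=G+\sum_{j\ge0}E_j$ by restricting $\widehat F$ to $\{|\omega|_\infty\le\Omega\}$ and to the shells $\{2^j\Omega<|\omega|_\infty\le2^{j+1}\Omega\}$. Put $h_j=2^{js}|E_j|^2$ and $h=\sum_jh_j$. Plancherel's identity and the Cauchy--Schwarz inequality give
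\begin{equation}\label{eq:h}
 \int h_j\le B^22^{-js}\Omega^{-2s},\qquad |F-G|^2\le Ch .
\end{equation}

\paragraph{Step 2. The floor.}
With $\sinc x=\sin x/x$, let $\Psi(x)=\bigotimes_{i=1}^d(\sinc x_i,\sinc(x_i-\pi/2))\in\R^{2^d}$. This function is square integrable, with Fourier support in $[-1,1]^d$. Since $\sin^2+\cos^2=1$,
\[
 |\Psi(x)|^2\ge\prod_i(|x_i|+\pi/2)^{-2}.
\]
Put $W=\Omega^d|\Psi(\Omega\,\cdot)|^2$, $\rho_j=W*h_j$ and $\rho=\sum_j\rho_j$. Then $\int\rho_j\le C\int h_j$.

Fix a Schwartz function $\chi$ with $\widehat\chi=1$ on $[-2,2]^d$, and let $\chi_j=(2^j\Omega)^d\chi(2^j\Omega\,\cdot)$. Then $E_j=\chi_j*E_j$, and the lower bound on $|\Psi|^2$ gives $|\chi_j|\le C2^{jd}W$. By Cauchy--Schwarz, $|E_j|^2\le\|\chi\|_{L^1}\,|\chi_j|*|E_j|^2$. Hence $h_j\le C2^{jd}\rho_j$ pointwise.

Let $J(a,b)=(a+b)\log(1+a/b)$, with $J(0,0)=0$. The log-sum inequality says that $J(\sum a_j,\sum b_j)\le\sum J(a_j,b_j)$. Together with \eqref{eq:h}, this yields
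\begin{equation}\label{eq:J}
 \int\bigl(h+\rho+J(h,\rho)\bigr)\le\sum_{j\ge0}\bigl(1+\log(1+C2^{jd})\bigr)\int(h_j+\rho_j)\le C\Omega^{-2s}.
\end{equation}

Define $R(x)\in L^2(\R^d;\R^{2^d})$ to be the function $y\mapsto\Omega^{d/2}\Psi(\Omega(x-y))\sqrt{h(y)}$, so that $|R(x)|^2=\rho(x)$. Each coordinate of $R$ is a sum of convolutions of components of $\Psi(\Omega\,\cdot)$ with integrable functions, so it has Fourier support in $[-\Omega,\Omega]^d$. We take $V=(G,R)$. Then $\|V\|_{L^2}^2\le B^2+\int\rho\le C$.

\paragraph{Step 3. A pointwise bound.}
Write $\widetilde V=(\widetilde G,\widetilde R)$, $\tilde h=|F-\widetilde G|^2$ and $\tilde\rho=|\widetilde R|^2+\sigma$. From \eqref{eq:h} and $|V-\widetilde V|^2\le\sigma$,
\[
 \tilde h\le C(h+\sigma),\qquad\tfrac13(\rho+\sigma)\le\tilde\rho\le3(\rho+\sigma).
\]
Let $a=|F|^2$ and $b=|\widetilde V|^2+\sigma=|\widetilde G|^2+\tilde\rho$. The triangle inequality for the vectors $(F,0)$ and $(\widetilde G,\sqrt{\tilde\rho})$ gives $(\sqrt a-\sqrt b)^2\le\tilde h+\tilde\rho$. Cauchy--Schwarz gives
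\[
 a\le\bigl(|\widetilde G|+\tilde h^{1/2}\bigr)^2\le b\,\bigl(1+\tilde h/\tilde\rho\bigr)\le Cb\Bigl(1+\frac h{\rho+\sigma}\Bigr).
\]
Moreover $\Phi(a,b)\le C(\sqrt a-\sqrt b)^2(1+\log_+(a/b))$. Indeed, the ratio of the two sides is a function of $a/b$ that extends continuously to $[0,\infty]$. Therefore
\[
 \Phi(a,b)\le C\bigl(h+\rho+\sigma+J(h,\rho+\sigma)\bigr)\le C\bigl(h+\rho+\sigma+J(h,\rho)\bigr),
\]
where the last step uses subadditivity and $J(0,\sigma)=0$. Integrate over $D$ and apply \eqref{eq:J}. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

For $m<32$, use $p^\circ$ and Lemma~\ref{lem:class}. Let $m\ge32$ and $\Omega=m/16$.

The change of variable $y(x)$ in \eqref{eq:span} satisfies $|y(x)|\le e^{1/8}<2$ on $[-1,1]$. Its inverse $x(y)=\frac m4\log(1+4y/m)$ is holomorphic near the disc $|y|\le4$, and $|x(y)|\le2|y|\le8$ on that disc. For real $|\omega|\le\Omega$, the function
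\[
 y\longmapsto\exp\bigl(i\omega x(y)+x(y)^2+2x(y)\bigr)
\]
is thus bounded there by $e^{m/2+80}$. By Cauchy's estimates, its Taylor polynomial $P_\omega$ of degree $m$ has error at most $e^{m/2+80}2^{-m}\le Ce^{-m/6}$ on $|y|\le2$. So $v_\omega(x)=e^{-x^2-2x}P_\omega(y(x))$ belongs to $\cV_m+i\cV_m$, depends continuously on $\omega$, and satisfies $|v_\omega(x)-e^{i\omega x}|\le Ce^{-m/6}$ on $[-1,1]$.

Take $V$ from Theorem~\ref{thm:candidate} and set
\[
 \widetilde V(x)=\operatorname{Re}\,(2\pi)^{-d}\int_{[-\Omega,\Omega]^d}\widehat V(\omega)\prod_{j=1}^dv_{\omega_j}(x_j)\,d\omega .
\]
Fourier inversion and Cauchy--Schwarz give $|V-\widetilde V|\le C\Omega^{d/2}e^{-m/6}\le Cm^{-s}$ on $D$. Hence $|V-\widetilde V|^2\le\sigma$ for $\sigma=Cm^{-2s}p^\circ$.

Now $\widetilde V$ is a linear combination of the entries of $\psi_{[d]}$ with coefficients in $\mathbb H$. So $|\widetilde V|^2=\psi_{[d]}^\top Q\psi_{[d]}$, where $Q\succeq0$ is the Gram matrix of the coefficients. After normalisation, $|\widetilde V|^2+\sigma$ therefore lies in $\cM_m$. Theorem~\ref{thm:candidate} and \eqref{eq:normalise} complete the proof. \qed

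\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\paragraph{Step 1. The bound in expectation.}
Fix $m$ and $\bar p\in\cM_m$, and let $Z_{N+1}$ be a further independent record. Put $\Gamma_t=(\bar p[Z_t]/p^m_{t-1}[Z_t])^{1/2}$. Let $\mathcal G_t$ be the $\sigma$-field generated by the unordered collection $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{N+1}$. Given $\mathcal G_t$, the record $Z_t$ is uniform over that collection. Since \eqref{eq:PB} is symmetric in the records, Lemma~\ref{lem:loo} gives
\begin{equation}\label{eq:reverse}
 \E[\Gamma_t\mid\mathcal G_t]\le1+\frac{7\Delta_m}{2t}.
\end{equation}
If $\cL(\bar p)<\infty$, then $\E\,\cL(p^m_N)-\cL(\bar p)=2\,\E\log\Gamma_{N+1}\le2(\E\,\Gamma_{N+1}-1)$. This proves the first claim.

\paragraph{Step 2. Cumulative loss.}
Let $m\in\cI$ attain the minimum in the second claim. Mixing a near-minimiser of $\cL$ with $p^\circ$, with weight $1/N$ on $p^\circ$, gives a deterministic $\bar p\in\cM_m$ with
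\[
 \bar p\ge c_\circ/N,\qquad\cL(\bar p)\le\inf_{\cM_m}\cL+3/N .
\]
From now on, sums and products in $t$ run over $n_0<t\le N$.

The variables $\Gamma_{t+1},\dots,\Gamma_N$ are $\mathcal G_t$-measurable. Apply \eqref{eq:reverse} successively for $t=n_0+1,\dots,N$. Since $\sum_t1/t\le1$, we get $\E\prod_t\Gamma_t\le e^{7\Delta_m/2}$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
 \sum_t\log\frac{\bar p[Z_t]}{p^m_{t-1}[Z_t]}\le7\Delta_m+2\log\frac3\delta .
\]
The definition of the weights gives the telescoping identity
\[
 \prod_t\tilde p_{t-1}[Z_t]=\frac1{|\cI|}\sum_{m'\in\cI}\prod_tp^{m'}_{t-1}[Z_t].
\]
Also $q_{t-1}\ge e^{-2/N}\tilde p_{t-1}$. On the same event, therefore,
\begin{equation}\label{eq:regret}
 \sum_t\log\frac{\bar p[Z_t]}{q_{t-1}[Z_t]}\le7\Delta_m+2\log\frac3\delta+\log|\cI|+2 .
\end{equation}

\paragraph{Step 3. From losses to risks.}
The density $q_{t-1}$ depends only on $Z_1,\dots,Z_{t-1}$ and is at least $c_\circ/N$. Apply Lemma~\ref{lem:mgf} conditionally at each $t$, and then Markov's inequality. Each of the following holds with probability at least $1-\delta/3$:
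\begin{align*}
 \frac12\sum_t\cL(q_{t-1})&\le\sum_t\log\frac{\ps[Z_t]}{q_{t-1}[Z_t]}+\frac{\log(3e/\delta)}\theta,\\
 \sum_t\log\frac{\ps[Z_t]}{\bar p[Z_t]}&\le\frac{3n}2\cL(\bar p)+\frac{\log(3e/\delta)}\theta .
\end{align*}
Add these to \eqref{eq:regret}. By convexity $n\cL(\hat p)\le\sum_t\cL(q_{t-1})$, so
\[
 \frac n2\,\cL(\hat p)\le\frac{3n}2\cL(\bar p)+7\Delta_m+C\log N\,\log(e/\delta).
\]
Since $n\ge N/2$, the second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

By Theorem~\ref{thm:approx} and Pinsker's inequality, some $\bar p\in\mathcal C$ satisfies $\|\ps-\bar p\|_{L^1}\le C/N$. By construction and Lemma~\ref{lem:span}, the functions $q^T$ and the marginals of all members of $\mathcal C$ lie between $c/N$ and $CN^C$. So the objective of \eqref{eq:PI} is differentiable on the compact convex set $\mathcal C$, and $|\log(q^T/\check p_T)|\le C\log N$.

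First-order optimality in the direction $\bar p-\check p$ reads
\[
 \sum_T\frac1{r_T}\int\bar p_T\log\frac{q^T}{\check p_T}\le-\sum_T\frac{\KL(\check p_T\|q^T)}{r_T}\le0 .
\]
Replacing $\bar p_T$ by $\ps_T$ changes each integral on the left by at most $CN^{-1}\log N$. This is at most $Cr_T$, because $r_T\ge(1+N)^{-2s/(2s+1)}$. Hence
\begin{equation}\label{eq:pyth}
 \sum_T\frac{\KL(\ps_T\|\check p_T)}{r_T}\le\sum_T\frac{\KL(\ps_T\|q^T)}{r_T}+C .
\end{equation}

Condition on the masks. Under MCAR, the $N_T$ vectors used by $q^T$ are independent draws from $\ps_T$. By Lemma~\ref{lem:class}, $\ps_T$ lies in the class $\cP(s,B)$ of dimension $|T|$. Apply Theorem~\ref{thm:main} with failure probability $2^{-d}\delta$ to each $T$ with $N_T\ge2$, and Lemma~\ref{lem:class} to the others. With conditional probability at least $1-\delta$, the right side of \eqref{eq:pyth} is at most $C\log(e/\delta)$. This is the first claim.

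Integrating the conditional tail bound gives $\E\,\KL(\ps_T\|\check p_T)\le C\,\E r_T$. Since $N_T$ is binomial,
\[
 \E\frac1{1+N_T}\le\min\Bigl\{1,\frac1{(N+1)\pi_T}\Bigr\}\le\frac2{1+N\pi_T}.
\]
Jensen's inequality gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Let $M=\lceil(1+N\pi_T)^{1/(2s+|T|)}\rceil$, $L=M^{|T|}$ and $\epsilon=M^{-s}/4$. Split $(-1,1)^T$ into $L$ cubes of side $2/M$, with centres $c_1,\dots,c_L$. Fix a nonzero odd $\varphi\in C_c^\infty(-1,1)$ with $|\varphi|\le1$. For $\tau\in\{\pm1\}^L$ and $x\in\R^d$, put
\[
 p^\tau(x)=2^{-d}\Bigl(1+\epsilon\sum_{a=1}^L\tau_a\prod_{j\in T}\varphi\bigl(M(x_j-c_{a,j})\bigr)\Bigr).
\]
Its restriction to $D$ is a density. Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on $D$. For every integer $j\ge0$, the function $\chi\,(\sqrt{p^\tau}-2^{-d/2})$ has $W^j_2$ norm at most $C_j\epsilon M^j$. By interpolation, its $W^s_2$ norm is bounded in terms of $(s,d)$. As $p^\tau=(\chi\sqrt{p^\tau})^2$ on $D$, we have $p^\tau\in\cP(s,B_0)$ for a suitable $B_0$.

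Since $\varphi$ is odd, $p^\tau_S$ is uniform unless $S\supseteq T$. If $\tau,\tau'$ differ in one sign, then $\KL(p^\tau\|p^{\tau'})\le\int_D(p^\tau-p^{\tau'})^2/p^{\tau'}\le8\epsilon^2/L$. So the KL divergence between the laws of the $N$ records is at most $8N\pi_T\epsilon^2/L\le1/2$, and their total variation distance is at most $1/2$.

Assouad's lemma \cite[Theorem 2.12]{Tsy} then states that, for any estimator $\hat\tau$, there is a $\tau$ under which the Hamming distance $H$ between $\hat\tau$ and $\tau$ has mean at least $L/4$. Since $H\le L$, this implies $\Prob(H\ge L/8)\ge1/7$. Let $\hat\tau$ minimise $\|q_T-p^{\hat\tau}_T\|_{L^1}$. Then
\[
 \|q_T-p^\tau_T\|_{L^1}\ge\tfrac12\|p^{\hat\tau}_T-p^\tau_T\|_{L^1}\ge c\,\epsilon H/L .
\]
Pinsker's inequality proves (a).

\paragraph{Part (b).}
Part (a) with $T=[k]$ gives the first term, because $1/7>\delta$. It is enough to obtain the second term separately. Put
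\[
 a=\frac{\log(1/(2\delta))}{2N}\le\frac{N^{-\zeta}}2,\qquad M=\lfloor a^{-1/(2s)}\rfloor .
\]
Fix $\varphi\in C_c^\infty(0,1)$ of unit $L^2$ norm and define, for $1\le j\le M$,
\[
 f_0=\varphi(-x_1)\prod_{i>1}\varphi(x_i),\qquad
 f_j=\sqrt M\,\varphi(Mx_1-j+1)\prod_{i>1}\varphi(x_i),\qquad
 p^j=(1-a)f_0^2+af_j^2 .
\]
Since $a\|f_j\|_{W^s_2}^2\le CaM^{2s}\le C$, each $p^j$ lies in $\cP(s,B_0)$ after enlarging $B_0$. It gives mass $a$ both to $A_j=\{(j-1)/M<x_1<j/M\}$ and to $A=\{x_1>0\}$.

Consider any density $q$. The first coordinate is always observed, so the log-sum inequality shows that the masked risk of $q$ for the target $p^j$ is at least
\[
 \max\bigl\{\Phi(a,q(A)),\ \Phi(a,q(A_j))\bigr\}.
\]
If $q(A)\ge a\sqrt M$, the first quantity is at least $a(\sqrt M-1-\frac12\log M)$. Otherwise $q(A_j)\le4a/\sqrt M$ for at least three quarters of the indices $j$. For those indices and $M\ge16$, the second quantity is at least $a(\frac12\log M-\log4-1)$. So for $N\ge N_\zeta$, every $q$ has risk at least $\frac a4\log M$ for at least three quarters of the targets $p^j$.

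Now run the estimator on a sample from $f_0^2$. Averaging over $j$, there is a $j$ for which the risk with respect to $p^j$ is at least $\frac a4\log M$ with probability at least $3/4$. The law of the sample under $p^j$ dominates $(1-a)^N$ times its law under $f_0^2$, and $(1-a)^N\ge e^{-2aN}=2\delta$. Under $p^j$, the same event therefore has probability at least $3\delta/2$. Finally, $a\log M\ge c_\zeta N^{-1}\log N\,\log(e/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:original}}\label{app:original}

Let $\cH$ be the reproducing kernel Hilbert space of $e^{-\eta|x-x'|^2}$ on $\R^d$. Its norm is given by
\[
 \|f\|_\cH^2=(2\pi)^{-d}(\eta/\pi)^{d/2}\int|\widehat f(\omega)|^2e^{|\omega|^2/(4\eta)}d\omega .
\]
By Fourier inversion and Cauchy--Schwarz, every $f\in\cH$ extends to an entire function with
\begin{equation}\label{eq:entire}
 |f(x+iy)|\le\|f\|_\cH\,e^{2\eta|y|^2}.
\end{equation}
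Diagonalising $Q$ gives $\phi^\top Q\phi=\sum_jf_j^2$ with $\sum_j\|f_j\|_\cH^2=\Tr(QK)$. We take $N$ large throughout.

\paragraph{Step 1. The anchors.}
Split $D$ into $\lceil2\Omega\rceil^d$ equal cubes, of side $h\le1/\Omega$. Let $r=\lceil C_1\log N\rceil$, and split each cube into $(4dr^2)^d$ equal cells. There are at most $C\Omega^d(\log N)^{2d}$ cells. By the choice of $\ell$ and a union bound, each cell contains an anchor with probability at least $1-\delta/3$. Fix such anchors.

Let $f$ vanish at the anchors, with $\|f\|_\cH\le1$. By \eqref{eq:entire}, $|f|\le e^{2d}$ on the polydisc of radius $1/\Omega$ around the centre of a cube. So its Taylor polynomial $P$ of degree $r$ in each variable satisfies $|f-P|\le C2^{-r}$ on that cube. Markov's polynomial inequality gives $\|\partial_jP\|_\infty\le2r^2h^{-1}\|P\|_\infty$, with norms taken on the cube. Thus $P$ varies by at most $\|P\|_\infty/2$ on each cell. Evaluating at the anchors gives $\|P\|_\infty\le C2^{-r}$. For $C_1$ large, we conclude that $\sup_D|f|\le N^{-d-1}$.

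\paragraph{Step 2. A candidate.}
Take $V$ from Theorem~\ref{thm:candidate}, with coordinates $V_j$ in an orthonormal basis of $\mathbb H$. Then
\[
 \sum_j\|V_j\|_\cH^2\le C\eta^{d/2}e^{d\Omega^2/(4\eta)}\le CN^{2d}.
\]
Let $\widetilde V_j$ be the orthogonal projection in $\cH$ of $V_j$ onto the span of the entries of $\phi$. The difference $V_j-\widetilde V_j$ vanishes at the anchors. By Step 1, $|V-\widetilde V|^2\le CN^{-2}\le\sigma:=u/(2N)$ on $D$.

Put $A=\int_D(|\widetilde V|^2+\sigma)$. Theorem~\ref{thm:candidate} and the log-sum inequality give $\Phi(1,A)\le C\Omega^{-2s}$, so $A\ge3/4$ and $\int_D|\widetilde V|^2\ge1/2$. Hence $|\widetilde V|^2/\int_D|\widetilde V|^2=\phi^\top\bar Q\phi$ for a feasible $\bar Q$ with $\Tr(\bar QK)\le CN^{2d}$. Moreover $q_{\bar Q}\ge(1-\nu)(|\widetilde V|^2+\sigma)/A$. By \eqref{eq:normalise} and Theorem~\ref{thm:candidate},
\begin{equation}\label{eq:barQ}
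 \cL(q_{\bar Q})\le C\Omega^{-2s},\qquad\lambda\Tr(\bar QK)\le C/N .
\end{equation}

For every feasible $Q$ and every record $z$, we have $2^{-d}/N\le q_Q[z]\le2^d(1+\Tr(QK))$. Comparing the objective at $\widehat Q$ and $\bar Q$ gives
\[
 \lambda\Tr(\widehat QK)\le\log\bigl(4^dN(1+\Tr(\widehat QK))\bigr)+C/N,
\]
which forces $\Tr(\widehat QK)\le N^{2d+2}$. Let $\mathcal Q$ be the set of feasible matrices satisfying this bound.

\paragraph{Step 3. A net of $k$-dimensional size.}
Let $Q\in\mathcal Q$ and $|T|=k$, and consider the periodic function
\[
 \vartheta\longmapsto(q_Q)_T(\cos\vartheta_1,\dots,\cos\vartheta_k).
\]
Put $\tau=\Omega^{-1}\log N\le1$. On the strip $|\operatorname{Im}\vartheta_j|\le\tau$ we have $|\operatorname{Im}\cos\vartheta_j|\le2\tau$. By \eqref{eq:entire}, the function is bounded there by $1+2^dN^{2d+2}e^{16k\eta\tau^2}\le N^C$. Its Fourier coefficient of index $\alpha\in\mathbb Z^k$ is thus at most $N^Ce^{-\tau|\alpha|_1}$. For $C_2$ large, truncation at $|\alpha|_\infty\le C_2\Omega$ has uniform error at most $N^{-3}$.

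So the tuples $((q_Q)_T)_{|T|=k}$, for $Q\in\mathcal Q$, lie within $N^{-3}$ in supremum norm of a ball of radius $N^C$ in a space of dimension at most $C\Omega^k$. By the volume bound for covering numbers, there is $\mathcal N\subseteq\mathcal Q$ with $\log|\mathcal N|\le C\Omega^k\log N$ whose tuples form a $4N^{-3}$-net. This set depends only on the anchors. Since $q_Q[z]\ge2^{-d}/N$, each $Q\in\mathcal Q$ has a $Q'\in\mathcal N$ with
\begin{equation}\label{eq:net}
 \bigl|\log q_Q[z]-\log q_{Q'}[z]\bigr|\le1/N
\end{equation}
for all records $z$ showing at most $k$ coordinates.

\paragraph{Step 4. Final bound.}
Write $Y(Q)=\sum_i\log(\ps[Z_i]/q_Q[Z_i])$. By Lemma~\ref{lem:mgf} and a union bound, with probability at least $1-2\delta/3$,
\begin{align*}
 \tfrac N2\cL(q_{Q'})&\le Y(Q')+\theta^{-1}\log(3e|\mathcal N|/\delta)\qquad\text{for all }Q'\in\mathcal N,\\
 Y(\bar Q)&\le\tfrac{3N}2\cL(q_{\bar Q})+\theta^{-1}\log(3e/\delta).
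\end{align*}
Optimality of $\widehat Q$ and \eqref{eq:barQ} give $Y(\widehat Q)\le Y(\bar Q)+C$. Choose $Q'$ for $\widehat Q$ as in \eqref{eq:net}. Then
\[
 \cL(q_{\widehat Q})\le3\cL(q_{\bar Q})+\frac{C\log N}N\Bigl(\Omega^k\log N+\log\frac e\delta\Bigr).
\]
The theorem follows from \eqref{eq:barQ} and $\Omega^k/N=\Omega^{-2s}=N^{-2s/(2s+k)}$. \qed

\section{Extra Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:class}
Let $p\in\cP(s,B)$ and $\gamma=\min(1,s/d)$. For every nonempty $T$, the marginal $p_T$ lies in the class $\cP(s,B)$ of dimension $|T|$. Moreover $\int p_T^{1+\gamma}\le C$ and $\KL(p_T\|p^\circ_T)\le C$.
\end{lemma}
\begin{proof}
Write $p=\sum_jf_j^2$. Let $(e_i)$ be an orthonormal basis of $L^2((-1,1)^{[d]\setminus T})$, and put $f_{ji}(x_T)=\int f_j(x_T,y)e_i(y)\,dy$. Parseval's identity gives $p_T=\sum_{j,i}f_{ji}^2$. Bessel's inequality and Plancherel's identity give $\sum_i\|f_{ji}\|_{W^s_2}^2\le\|f_j\|_{W^s_2}^2$.

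Since $\frac12-\frac1{2+2\gamma}<\frac sd$, the Sobolev embedding gives $\|p\|_{L^{1+\gamma}}\le\sum_j\|f_j\|_{L^{2+2\gamma}}^2\le C$. Jensen's inequality transfers this bound to $p_T$. The last claim follows from $\log x\le x^\gamma/\gamma$ and $p^\circ_T\ge c_\circ$.
\end{proof}

\begin{lemma}\label{lem:span}
The products of two elements of $\cV_m$ span a space of dimension $2m+1$. Every $p\in\cM_m$ satisfies $p\le Cm^{2d}$.
\end{lemma}
\begin{proof}
The Gaussian centred at $-1+2j/m$ is a multiple of $e^{-x^2-2x}e^{4jx/m}$. Hence
\begin{equation}\label{eq:span}
 \cV_m=\bigl\{e^{-x^2-2x}P(y(x)):\deg P\le m\bigr\},\qquad y(x)=\tfrac m4\bigl(e^{4x/m}-1\bigr),
\end{equation}
which proves the first claim. On $[-1,1]$, both $y'$ and $e^{-x^2-2x}$ lie in $[e^{-4},e^4]$. Expanding in Legendre polynomials shows that $\sup_IP^2\le(m+1)^2|I|^{-1}\int_IP^2$ on any interval $I$. Thus $\sup f^2\le Cm^2\int_{-1}^1f^2$ for $f\in\cV_m$, that is, $|\psi|^2\le Cm^2$. Finally, $p_Q\le|\psi_{[d]}|^2$.
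\end{proof}

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
Let $z_1,\dots,z_t$ be any records showing at most $k$ coordinates, and let $p^{-i}$ be the solution of \eqref{eq:PB} with $z_i$ removed. For every $\bar p\in\cM_m$,
\[
 \sum_{i=1}^t\sqrt{\frac{\bar p[z_i]}{p^{-i}[z_i]}}\le t+\frac72\Delta_m .
\]
\end{lemma}
\begin{proof}
Let $Q$ solve \eqref{eq:PB} on all $t$ records, and put $a_j=p_Q[z_j]$. The barrier forces $Q_T\succ0$ for $|T|=k$. If $z=(S,x_S)$ and $S\subseteq T$ with $|T|=k$, then
\begin{equation}\label{eq:pos}
 p_Q[z]=\Tr\bigl(Q_T\,(\psi_S\psi_S^\top\otimes I)\bigr).
\end{equation}
The vector $\psi$ never vanishes, because $\cV_m$ contains a positive function. So $a_j>0$, and the objective is differentiable at $Q$. First-order optimality says that every feasible $P$ satisfies
\begin{equation}\label{eq:foc}
 \sum_j\Bigl(\frac{p_P[z_j]}{a_j}-1\Bigr)+2\sum_{|T|=k}\Tr\bigl(Q_T^{-1}P_T-I\bigr)\le0 .
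\end{equation}
Since $\Tr(Q_T^{-1}P_T)\ge0$ and $\sum_{|T|=k}\Tr I=\binom dk(m+1)^k\le\Delta_m$, we obtain
\begin{equation}\label{eq:insample}
 \sum_j\frac{\bar p[z_j]}{a_j}\le t+2\Delta_m .
\end{equation}

Fix $i$. Let $P$ be the solution without $z_i$, and put $b_j=p_P[z_j]$ and $v_j=1-b_j/a_j$ for $1\le j\le t$. Add \eqref{eq:foc} to the optimality condition for $P$ tested at $Q$:
\begin{equation}\label{eq:mono}
 \sum_{j\ne i}\frac{a_j}{b_j}\,v_j^2+2\sum_{|T|=k}\Tr\bigl(Q_T^{-1}P_T+P_T^{-1}Q_T-2I\bigr)\le v_i<1 .
\end{equation}
Each trace is the sum of the nonnegative numbers $\xi+\xi^{-1}-2$ over the eigenvalues $\xi$ of $Q_T^{-1/2}P_TQ_T^{-1/2}$. So $\xi+\xi^{-1}\le5/2$ for every eigenvalue, which means $\frac12Q_T\preceq P_T\preceq2Q_T$. By \eqref{eq:pos}, $a_j/b_j\in[\frac12,2]$ for all $j$, including $j=i$. Then \eqref{eq:mono} gives $0\le v_i\le\frac12$ and $\sum_{j\ne i}v_j^2\le2v_i$. Hence $|v|^2\le\frac52v_i$.

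The vector $v$ lies in the linear space
\[
 \mathcal E=\bigl\{(p_A[z_j]/a_j)_{j\le t}:A\text{ symmetric}\bigr\}\subseteq\R^t,
\]
where $A\mapsto p_A[z]$ is extended linearly. This space does not depend on $i$. Its elements are linear functions of $(p_{A,T})_{|T|=k}$, so $\dim\mathcal E\le\Delta_m$ by Lemma~\ref{lem:span}. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. By Cauchy--Schwarz, $v_i^2\le\Pi_{ii}|v|^2\le\frac52\Pi_{ii}v_i$. So $v_i\le\frac52\Pi_{ii}$, and $a_i/b_i=1+v_ia_i/b_i\le1+5\Pi_{ii}$. Summing over $i$,
\[
 \sum_i\frac{a_i}{p^{-i}[z_i]}\le t+5\Delta_m .
\]
Combine this with \eqref{eq:insample} and $\sqrt{xy}\le(x+y)/2$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Assume (i) and (ii). There is $\theta=c/\log N$ such that, for every density $q\ge c_\circ/N$, the variable $Y=\log(\ps[Z]/q[Z])$ satisfies
\[
 \E\,e^{\theta(\cL(q)/2-Y)}\le e^{1/N},\qquad\E\,e^{\theta(Y-3\cL(q)/2)}\le e^{1/N}.
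\]
\end{lemma}
\begin{proof}
Let $\Lambda(y)=e^{-y}-1+y\ge0$. Under MAR, $\E e^{-Y}\le1$, so $\E\Lambda(Y)\le\E Y=\cL(q)$. By Lemma~\ref{lem:class} and $q[Z]\ge c_\circ/N$, we have $\E e^{\gamma Y}\le CN^\gamma$.

Put $L=C_1\log N$ and $\theta=1/(5L)$, with $C_1$ so large that $L\ge1$ and $\theta\le\gamma/4$. We bound $y^2e^{\theta|y|}$ in three ranges. For $y\le0$, comparing power series gives $y^2e^{|y|/2}\le3\Lambda(y)$. For $0\le y\le L$, the inequality $\Lambda(y)\ge y^2/(2+y)$ gives $y^2e^{\theta y}\le5L\Lambda(y)$. For $y>L$, we have $y^2e^{\theta y}\le Ce^{-\gamma L/2}e^{\gamma y}$. Thus, for $C_1$ large,
\[
 \E\bigl[Y^2e^{\theta|Y|}\bigr]\le5L\,\cL(q)+1/N .
\]
Since $e^x\le1+x+\frac12x^2e^{|x|}$, it follows that
\[
 \E e^{\pm\theta Y}\le1\pm\theta\cL(q)+\tfrac\theta2\cL(q)+\tfrac1N\le\exp\Bigl(\pm\theta\cL(q)+\tfrac\theta2\cL(q)+\tfrac1N\Bigr),
\]
which gives both claims.
\end{proof}

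\end{document}
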